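\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}{\bar\sigma}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\title{Learning from Noisy Feedback on Time-Varying Networks:\\ Sharp Conditions on Vanishing Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

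\begin{document}
\maketitle

\begin{abstract}
The decreasing step sizes that let a single agent average out i.i.d.\ noise also work on any finite network whose evolution does not depend on that noise. We prove this for averaging-learning dynamics in which no learning rate exceeds the agent's self-weight. No connectivity, balance or mixing is assumed, and the noise needs only a first moment. Let the rates be at most $\eps_t\to0$, let $m_t=\lfloor 1/\eps_t\rfloor$, and let $S_m$ be a sum of $m$ independent copies of the centred noise. If $\sum_t\eps_t\,\Prob(|S_{m_t}|>\delta m_t)<\infty$ for every $\delta>0$, then the agents learn the truth almost surely exactly when they would learn it without noise. If this condition fails, $\eps_t$ is nonincreasing and the agents' noises are independent, then learning has probability zero on every network whose noiseless error decays at the speed set by $\eps_t$. For the noiseless dynamics, we give a necessary and sufficient series test for learning on all networks that respect given lower bounds on the weights, provided these bounds leave a fixed share of each row free. Finally, we study population size. Doob's $L^2$ inequality holds on all networks of $n$ agents, with a constant of sharp order $n$. For nondegenerate noise with an exponential moment and nonincreasing $\eps_t$, the threshold moves from $\eps_t\log t\to0$ to $\sum_t\eps_t/t<\infty$ when one informed agent leads an infinite network.
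\end{abstract}

\tableofcontents

\section{Introduction}

In the model of DeGroot \cite{DeGroot}, agents repeatedly replace their opinions by weighted averages of the opinions they hear. Much is known about when this produces agreement, also when the weights change in time \cite{CS,JLM}. Agreement need not be correct, however. Popescu and Vaidya \cite{PV23} therefore added private feedback from a ground truth $\ms=\sigma\one$:
\begin{equation}\label{eq:model}
X_{t+1}=\underbrace{A_tX_t}_{\text{averaging}}+\underbrace{\cE_t(\ms+\gamma_t-X_t)}_{\text{noisy learning}}.
\end{equation}
Here $X_t\in\R^n$ lists the opinions, $A_t$ is row stochastic, the diagonal matrix $\cE_t$ holds the learning rates, and $\gamma_t$ is the noise in the feedback.

Popescu, Syatriadi and Vaidya \cite{PSV} ask when \eqref{eq:model} finds the truth if the network varies in time and the rates vanish, as they do in stochastic approximation \cite{RM}. Among their results are three partial answers.
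\begin{enumerate}
\item On a fixed network without noise, with $A-\cE\ge0$, learning occurs exactly when every agent has a walk to an agent who learns. They call this property \emph{condensely anchored}.
\item On a varying network without noise, $\sum_t\min_i\cE_t(i)=\infty$ suffices when the rates vanish and do not exceed the self-weights \cite[Theorem 3.1]{PSV}. This requires all agents to learn at the same times.
\item Vanishing noise is harmless if the products of the norms $\norm{A_t-\cE_t}_\infty$ decay exponentially \cite[Theorem 4.1]{PSV}. This hypothesis excludes vanishing rates.
\end{enumerate}
The case that motivates the question combines all the difficulties: few informed agents, irregular links, and noise that must be averaged out by letting the rates vanish. It is the subject of this paper.

Almost sure convergence in distributed stochastic approximation is usually proved under a structural assumption on the network, such as bounded intercommunication times or connectivity in the mean \cite{TBA,KMR}. See \cite{WWC} for recent work with row-stochastic weights, and \cite{PFT} for social learning with aperiodic connectivity. The sequel \cite{PV26} to \cite{PSV} assumes exponential Dobrushin contraction. The closest earlier result is due to Huang \cite{Huang}, who reduced \emph{mean-square} consensus under square-summable noise to the ergodicity of the noiseless matrix products.

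An almost sure statement needs control of the whole trajectory. The standard tools for this are a quadratic Lyapunov function, or a maximal inequality for contractions of a $2$-smooth space \cite{NV}. Neither applies directly. Row-stochastic matrices contract the $\infty$-norm, which is not smooth, and they have no common quadratic Lyapunov function \cite{OT}. We use a combinatorial decomposition instead, and it separates the role of the noise from that of the network.
\begin{itemize}
\item For the \textbf{noise}, we find a condition that does not involve the network. Under it, a finite network learns almost surely if and only if it learns without noise. For nonincreasing rate bounds and noise independent across agents, the condition is also necessary on every network that learns at full speed.
\item For the \textbf{network}, we find an exact persistence condition for learning on all networks with given guaranteed weights. It contains both the anchoring condition and the persistence condition above.
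\item For the \textbf{size of the population}, we find the order of the constant in Doob's inequality, and we show that infinite networks have a strictly more demanding threshold.
\end{itemize}

The rest of this section fixes notation and gives the decomposition. Section~\ref{sec:noiseless} treats the noiseless model, Section~\ref{sec:noise} proves the main theorem, and Section~\ref{sec:large} concerns large networks.

\subsection{Summary of contributions}

Throughout, the networks and rates do not depend on the noise, and no rate exceeds the corresponding self-weight. Example~\ref{ex:endogenous} shows that the first assumption cannot be dropped.

The main result is Theorem~\ref{thm:main}. It concerns centred, identically distributed noise that is independent in time, and rates bounded by a sequence $\eps_t\to0$. Its criterion is a series of Spitzer--Baum--Katz type. The table lists the resulting thresholds for nonincreasing $\eps_t$, together with the one for infinite networks. In each row, the condition is necessary and sufficient for noiseless learning to imply almost sure learning on all networks of the stated kind.

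\begin{center}
\small
\begin{tabular}{llll}
\hline
Networks & Setting & Condition & Result\\
\hline
finite & any centred noise & series \eqref{eq:S} & Theorem~\ref{thm:main}\\
finite & $\eps_t=ct^{-1/p}$, $p\ge1$ & finite $p$-th moment & Proposition~\ref{prop:explicit}\\
finite & nondegenerate, exponential moment & $\eps_t\log t\to0$ & Proposition~\ref{prop:explicit}\\
infinite, one informed agent & nondegenerate, exponential moment & $\sum_t\eps_t/t<\infty$ & Theorem~\ref{thm:infinite}\\
\hline
\end{tabular}
\end{center}

For one agent, criteria of this kind belong to the classical theory of weighted averages and stochastic approximation \cite{JOP,ChowLai,Benaim}. Our contribution is that they hold unchanged on arbitrary finite networks. Combined with the noiseless test of Theorem~\ref{thm:persist}, this gives an answer to the question of \cite{PSV} in terms of two explicit series (Corollary~\ref{cor:complete}). Martingale noise is covered by Theorem~\ref{thm:doob} and Corollary~\ref{cor:RM}.

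\subsection{Notation and preliminaries}

We write $\one$ for the all-ones vector, $\mathbf e_j$ for the $j$-th unit vector, and $x_+=\max\{x,0\}$. Inequalities between vectors or matrices are entrywise. A \textbf{system} is a deterministic sequence $(A_t,\cE_t)_{t\ge0}$, with $A_t$ row stochastic and $\cE_t$ diagonal, such that
\begin{equation}\label{eq:standing}
0\le\cE_t(i)\le A_t(i,i)\qquad\text{for all }t\text{ and }i.
\end{equation}
Random systems that are independent of the noise are covered by conditioning on them.

The matrix $B_t=A_t-\cE_t$ is row substochastic, and $B_t\one=\one-\cE_t\one$. Put $\Phi(t,s)=B_{t-1}\cdots B_s$ and $\Phi(s,s)=I$. Telescoping gives
\begin{equation}\label{eq:mass}
\sum_{u=s}^{t-1}\Phi(t,u+1)\,\cE_u\one=\one-\Phi(t,s)\one.
\end{equation}
The error $Y_t=X_t-\ms$ satisfies $Y_{t+1}=B_tY_t+\xi_t$ with $\xi_t=\cE_t\gamma_t$. Hence
\begin{equation}\label{eq:W}
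Y_t=\Phi(t,s)Y_s+W_{t,s},\qquad W_{t,s}=\sum_{u=s}^{t-1}\Phi(t,u+1)\,\xi_u.
\end{equation}
The quantity $W_s^*=\sup_{t\ge s}\norm{W_{t,s}}_\infty$ is the largest error ever caused by the noise received from time $s$ on.

\begin{definition}
A system is \textbf{zero-convergent} if $\norm{\Phi(t,s)}_\infty\to0$ as $t\to\infty$, for every $s$. It \textbf{learns almost surely} if the solution of \eqref{eq:model} tends to $\ms$ almost surely, for every starting time and every initial vector.
\end{definition}

Thus zero-convergence means learning in the absence of noise.

\begin{lemma}\label{lem:transfer}
Suppose that $W_s^*\to0$ in probability as $s\to\infty$, at least along a subsequence. Then $W_s^*\to0$ almost surely, and the system learns almost surely if and only if it is zero-convergent.
\end{lemma}

\begin{proof}
For $s\le s'\le t$ we have $W_{t,s'}=W_{t,s}-\Phi(t,s')W_{s',s}$. So $\sup_{s'\ge s}W^*_{s'}\le2W^*_s$. The left side is monotone in $s$, and therefore tends to $0$ almost surely. If the system is zero-convergent, \eqref{eq:W} gives $\limsup_t\norm{Y_t}_\infty\le W^*_s$ for all large $s$. Conversely, two solutions driven by the same noise differ by $\Phi(t,s)(Y_s-Y_s')$, so almost sure learning forces $\Phi(t,s)\to0$.
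\end{proof}

We use two classical inequalities for independent real random variables $x_1,\dots,x_m$ with partial sums $s_k$; see \cite[Chapter 1]{KW}. Ottaviani's inequality states that
\begin{equation}\label{eq:ottaviani}
\Prob\Big(\max_k|s_k|>2a\Big)\cdot\min_k\Prob(|s_m-s_k|\le a)\le\Prob(|s_m|>a).
\end{equation}
The contraction principle states that if the $x_j$ are symmetric and $0\le a_j\le1$, then
\begin{equation}\label{eq:contraction}
\Prob\Big(\Big|\sum_ja_jx_j\Big|>a\Big)\le2\,\Prob(|s_m|>a).
\end{equation}

\subsection{Forests and row-substochastic matrices}

Fix times $s<T$. A \textbf{layered forest} has the vertices $(t,i)$, with $s\le t<T$ and $1\le i\le n$. Each vertex $(t,i)$ has at most one parent, which is of the form $(t-1,j)$. A vertex without a parent is a root. The \textbf{line} of a vertex is the path from its root to that vertex.

The first lemma writes averaging as the mean of random copying. This is the familiar duality behind the voter model \cite{HL}; see \cite{Stenflo} for its use with products of stochastic matrices. For $v=(t,i)$ we write $\xi_v=\xi_t(i)$.

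\begin{lemma}\label{lem:forest}
Let $B_t=D_tP_t$, where $D_t$ is diagonal with entries in $[0,1]$ and $P_t$ is row substochastic. Form a random layered forest $F$, independently of the noise, as follows. Each vertex $(t,i)$ with $t>s$ independently chooses the parent $(t-1,j)$ with probability $P_t(i,j)$, and is a root with the remaining probability. If the line of $v$ is $v_1,\dots,v_k=v$, put
\[
Z(v)=\sum_{j=1}^kd_j\,\xi_{v_j},\qquad d_j=\prod_{l=j+1}^kD_{v_l},
\]
where $D_{(t,i)}=D_t(i)$. Then $W_{t+1,s}(i)=\E_F\,Z(t,i)$, where $\E_F$ averages over the forest only.
\end{lemma}

\begin{proof}
We have $Z(t,i)=\xi_t(i)+D_t(i)Z(v')$ if $(t,i)$ has the parent $v'$, and $Z(t,i)=\xi_t(i)$ if it is a root. The choice of parent is independent of $Z(t-1,\cdot)$. Hence $\E_FZ(t,\cdot)=\xi_t+B_t\,\E_FZ(t-1,\cdot)$ and $Z(s,\cdot)=\xi_s$. This is the recursion for $W_{t+1,s}$.
\end{proof}

A line may pass from one agent to another at every step. The next lemma relabels the vertices so that this happens at most $n-1$ times, whatever the horizon. The construction is the long-path decomposition of a tree \cite{BF}.

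\begin{lemma}\label{lem:chains}
The vertices of a layered forest can be partitioned into parent-to-child paths, called \textbf{chains}, such that every line meets at most $n$ chains, and meets each of them in an initial segment of that chain.
\end{lemma}

\begin{proof}
Define the lifetime of a vertex as the last time at which it has a descendant, counting the vertex itself. Join every vertex that has children to one child of greatest lifetime. These edges partition the vertices into chains, and the chain through a vertex continues until the lifetime of that vertex.

A line can enter a chain only at the first vertex of the chain. Every vertex on the line of $(t,i)$ has lifetime at least $t$. So every chain met by this line contains a vertex at time $t$. The chains are disjoint, and there are only $n$ such vertices.
\end{proof}

\section{Noiseless case and the persistence condition}\label{sec:noiseless}

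Usually one knows that certain links are present at certain times, but not how agents distribute the rest of their attention. We describe this knowledge by matrices $L_t$ of \textbf{guaranteed weights}. We assume that, for some $\eta>0$,
\begin{equation}\label{eq:L}
L_t\ge\cE_t\ge0\quad\text{and}\quad L_t\one\le(1-\eta)\one\qquad\text{for all }t.
\end{equation}
A sequence of row-stochastic matrices is \textbf{admissible} if $A_t\ge L_t$ for all $t$. It then satisfies \eqref{eq:standing}. Define
\begin{equation}\label{eq:h}
h_0=0,\qquad h_{t+1}=(L_t-\cE_t)h_t+\cE_t\one.
\end{equation}
The number $h_t(i)$ is the weight of the truth that reaches agent $i$ through guaranteed weights alone.

\begin{theorem}[Exact persistence]\label{thm:persist}
Assume \eqref{eq:L}. The system $(A_t,\cE_t)$ is zero-convergent for every admissible sequence $(A_t)$ if and only if
\begin{equation}\label{eq:P}
\sum_{t}\min_ih_t(i)=\infty.\tag{P}
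\end{equation}
\end{theorem}

\begin{proof}
Write $\underline h_t=\min_ih_t(i)$ and $C_t=L_t-\cE_t$. Then $0\le C_t\le B_t$ and $\norm{C_t}_\infty\le1-\eta$. Fix $s$ and let $z_t=\Phi(t,s)\one$.

Suppose that \eqref{eq:P} holds. The numbers $\bar z_t=\max_iz_t(i)=\norm{\Phi(t,s)}_\infty$ decrease to a limit $\bar z$. Put $\Delta_t=\bar z_t-\bar z_{t+1}$ and $d_t=\bar z_t\one-z_t\ge0$. Then
\[
d_{t+1}=B_td_t+\bar z_t\,\cE_t\one-\Delta_t\one\ \ge\ C_td_t+\bar z\,\cE_t\one-\Delta_t\one.
\]
Hence $y_t=\bar zh_t-d_t$ satisfies $y_{t+1}\le C_ty_t+\Delta_t\one$. For $a_t=\max_iy_t(i)_+$ this gives $a_{t+1}\le(1-\eta)a_t+\Delta_t$. Since $\sum_t\Delta_t\le1$, the sequence $(a_t)$ is summable. Some coordinate of $d_t$ is zero, so $a_t\ge\bar z\,\underline h_t$. By \eqref{eq:P}, we conclude that $\bar z=0$.

Suppose that \eqref{eq:P} fails, and choose $s$ with $\sum_{t\ge s}\underline h_t\le1/2$. Let $j_t$ be an agent with $h_t(j_t)=\underline h_t$, and give all free weight to this agent:
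\[
A_t=L_t+g_t\mathbf e_{j_t}^\top,\qquad g_t=\one-L_t\one.
\]
The vector $w_t=\one-z_t$ satisfies $w_{t+1}=B_tw_t+\cE_t\one$. Therefore
\[
w_{t+1}-h_{t+1}=B_t(w_t-h_t)+\underline h_t\,g_t,\qquad w_s-h_s\le0.
\]
By induction, $w_t-h_t\le(\underline h_s+\dots+\underline h_{t-1})\one$. Thus $w_t(j_t)\le1/2$, and $\norm{\Phi(t,s)}_\infty\ge1/2$ for all $t\ge s$.
\end{proof}

\begin{remark}
If nothing is known beyond \eqref{eq:standing}, take $L_t=\cE_t$. Then $h_{t+1}=\cE_t\one$, and \eqref{eq:P} is the condition $\sum_t\min_i\cE_t(i)=\infty$ of \cite{PSV}. If $L_t=L$ and $\cE_t=\cE$ are constant, then $h_t=\sum_{k<t}(L-\cE)^k\cE\one$. In that case \eqref{eq:P} says that every agent has a walk along guaranteed links to an agent with a positive rate, which is the anchoring condition.
\end{remark}

\begin{example}[Fading links]\label{ex:fading}
Take $n=d+1$ agents, $0<a\le1$ and $b\ge0$. Only agent $1$ learns, with $\cE_t(1)=L_t(1,1)=\frac12(t+1)^{-a}$. The only other guaranteed weights are $L_t(i+1,i)=\frac12(t+1)^{-b}$. Then $\min_ih_t(i)$ has order $t^{-a-bd}$. Learning is therefore guaranteed exactly when $a+bd\le1$.
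\end{example}

\section{Models with noise}\label{sec:noise}

\subsection{Vanishing learning rates}

Let $\gamma$ be a real random variable with $\E|\gamma|<\infty$ and $\E\gamma=0$, and let $S_m$ be a sum of $m$ independent copies of $\gamma$. We make the following assumptions.
\begin{enumerate}
\item[(N1)] \emph{Noise}: the vectors $\gamma_0,\gamma_1,\dots$ are independent, and every coordinate $\gamma_t(i)$ has the law of $\gamma$.
\item[(N2)] \emph{Rate bound}: $\cE_t(i)\le\eps_t$ for all $t$ and $i$, where $0<\eps_t\le1$ and $\eps_t\to0$.
\end{enumerate}
The noises of different agents at the same time may be dependent. Individual rates may be irregular, and they may be zero.

An agent with rate $\eps_t$ remembers about $m_t=\lfloor1/\eps_t\rfloor$ observations. Our condition says that bad samples of this size are rare enough:
\begin{equation}\label{eq:S}
\sum_t\eps_t\,\Prob\big(|S_{m_t}|>\delta m_t\big)<\infty\qquad\text{for every }\delta>0.\tag{S}
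\end{equation}

A converse must exclude systems that do not use the rates available to them. We say that a system \textbf{learns at full speed} if there is an integer $K\ge1$ such that
\begin{equation}\label{eq:full}
\norm{\Phi(t,s)}_\infty\le\tfrac12\qquad\text{whenever}\qquad\sum_{u=s}^{t-1}\eps_u\ge K.
\end{equation}
This holds on every network if $\min_i\cE_t(i)\ge c\,\eps_t$ for some $c>0$. In particular, it holds for a single agent with rates $\eps_t$. It can also hold with only one informed agent (Example~\ref{ex:one}).

\begin{theorem}[The noise threshold does not depend on the network]\label{thm:main}
Consider a system of finitely many agents that satisfies \textup{(N1)} and \textup{(N2)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \eqref{eq:S} holds, then $W^*_s\to0$ almost surely. Consequently, the system learns almost surely if and only if it is zero-convergent.
\item Suppose that $\eps_t$ is nonincreasing, that all the variables $\gamma_t(i)$ are independent, and that the system learns at full speed. If \eqref{eq:S} fails, then $\Prob(X_t\to\ms)=0$ for every starting time and initial vector.
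\end{enumerate}
\end{theorem}

Lemmas~\ref{lem:forest} and~\ref{lem:chains} reduce part (i) to sums along chains. A chain collects rates from different agents and distant times, so its weights can have very different sizes. We first control such sums by the equally weighted sums in \eqref{eq:S}.

\subsection{Sums with unequal weights}

The \textbf{range} of a finite real sequence $x=(x_1,\dots,x_m)$ is
\[
R(x)=\max_{j\le k}|x_j+\dots+x_k|,
\]
and the empty sequence has range $0$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_jd_jx_j\Big|\le d_m\,R(x)\qquad\text{if }0\le d_1\le\dots\le d_m.
\end{equation}
Let $p_\delta(m)=\Prob(|S_m|>\delta m)$. Let $q_\delta(m)$ be the probability that $m$ independent copies of $\gamma$ have range greater than $\delta m$. The range is at most $2\max_{k\le m}|S_k|$, and $\max_{k\le m}\E|S_k|=\E|S_m|=o(m)$. So \eqref{eq:ottaviani} gives, for each $\delta>0$ and all large $m$,
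\begin{equation}\label{eq:pq}
p_\delta(m)\le q_\delta(m)\le2p_{\delta/4}(m).
\end{equation}
Both quantities tend to $0$ as $m\to\infty$.

The next lemma is a form of the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{lemma}\label{lem:iterate}
Let $x_1,\dots,x_m$ be independent with $|x_l|\le b$, and let $a>0$. Then for every integer $j\ge1$,
\[
\Prob\big(R(x)>j(a+b)\big)\le\Prob\big(R(x)>a\big)^j.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first index with $R(x_1,\dots,x_\tau)>a$. Every segment ending at or before $\tau$ has a sum of modulus at most $a+b$. So if $R(x)>j(a+b)$, then $\tau$ exists and the terms after $\tau$ have range greater than $(j-1)(a+b)$. Condition on $\tau$. By independence, the latter event has probability at most $\Prob(R(x)>(j-1)(a+b))$. The claim follows by induction.
\end{proof}

Fix $\delta>0$. For a real number $x$, let $x^{[m]}$ be the point of $[-\delta m,\delta m]$ nearest to $x$.

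\begin{lemma}\label{lem:mgf}
Suppose that $0<r\le1/4$ and $q_\delta(m)\le r$, and put $\lambda=\log(1/r)/(4\delta)$. Then
\[
\E\exp\big(\theta\gamma^{[m]}\big)\le e^{4\delta|\theta|}\qquad\text{for }|\theta|\le\lambda/m.
\]
\end{lemma}

\begin{proof}
Take $m$ independent copies of $\gamma$, truncate them, and divide by $m$. This gives a sequence $x$ with $|x_l|\le\delta$. If the original copies have range at most $\delta m$, truncation changes nothing. Hence $\Prob(R(x)>\delta)\le r$, and Lemma~\ref{lem:iterate} gives $\Prob(R(x)>2j\delta)\le r^j$. Since $e^{2\delta\lambda}=r^{-1/2}$,
\[
\E e^{\lambda R(x)}\le\sum_{j\ge0}r^{-(j+1)/2}\,r^j=\frac{r^{-1/2}}{1-\sqrt r}\le\frac1r=e^{4\delta\lambda}.
\]
By independence, $\big(\E\exp(\pm\lambda\gamma^{[m]}/m)\big)^m\le e^{4\delta\lambda}$. This is the claim for $\theta=\pm\lambda/m$. Jensen's inequality gives it for smaller $|\theta|$.
\end{proof}

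The bound in the following lemma is linear in the weights. This is what allows us to add it up over an arbitrary partition of the observations.

\begin{lemma}\label{lem:block}
Let $\zeta_1,\dots,\zeta_k$ be independent copies of $\gamma$, and let $M_1,\dots,M_k$ be positive integers. Let $0\le w_j\le1/M_j$ with $\sum_jw_j\le2$. Put
\[
x_j=w_j\,\zeta_j^{[M_j]},\qquad Q=\sum_jw_j\,q_\delta(M_j),\qquad\kappa=2+\frac{\E|\gamma|}{\delta}.
\]
If $\kappa^2Q\le1/4$, then $\E\big(R(x)-52\delta\big)_+\le52\,\delta\kappa^2Q$.
\end{lemma}

\begin{proof}
Let $r=\sqrt Q$; if $Q=0$, use an arbitrarily small $r>0$ instead. Then $\kappa r\le1/2$ and $r\le1/4$. Put $\lambda=\log(1/r)/(4\delta)$. Call $j$ good if $q_\delta(M_j)\le r$, and bad otherwise.

By Lemma~\ref{lem:mgf}, for either sign the process
\[
\exp\Big(\lambda\sum_{j\le l,\ j\text{ good}}(\pm x_j-4\delta w_j)\Big),\qquad l=0,\dots,k,
\]
is a nonnegative supermartingale starting at $1$. If a partial sum of the good terms exceeds $12\delta$ in modulus, one of these two processes exceeds $e^{4\delta\lambda}=1/r$. So the good terms have range at most $24\delta$, except with probability at most $2r$.

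The bad indices have total weight at most $Q/r\le r$. By Markov's inequality, $\sum_{j\text{ bad}}|x_j|\le\delta$, except with probability at most $r\,\E|\gamma|/\delta$.

Together these give $\Prob(R(x)>25\delta)\le\kappa r$. Since $|x_j|\le\delta$, Lemma~\ref{lem:iterate} gives $\Prob(R(x)>26j\delta)\le(\kappa r)^j$. Therefore
\[
\E\big(R(x)-52\delta\big)_+\le26\,\delta\sum_{j\ge2}(\kappa r)^j\le52\,\delta\kappa^2r^2.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Fix $\delta>0$. By \eqref{eq:S} and \eqref{eq:pq},
\[
\beta_s:=n\sum_{t\ge s}\eps_t\,q_\delta(m_t)\xrightarrow[s\to\infty]{}0.
\]

\emph{Step 1 (truncation).}
Let $\pi_t=\Prob(|\gamma|>\delta m_t)$. A single large term makes the range large, so $q_\delta(m_t)\ge1-e^{-m_t\pi_t}$. For large $t$ we have $q_\delta(m_t)\le1/2$, and then
\[
\pi_t\le2q_\delta(m_t)/m_t\le4\eps_t\,q_\delta(m_t).
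\]
Let $W'_{t,s}$ be defined by \eqref{eq:W} with the truncated noise $\xi'_t(i)=\cE_t(i)\,\gamma_t(i)^{[m_t]}$. For large $s$, we have $W'_{t,s}=W_{t,s}$ for all $t\ge s$, except with probability at most $4\beta_s$.

\emph{Step 2 (a pathwise bound).}
Fix $T>s$. Write $B_t=(I-\cE_t)P_t$ with $P_t$ row stochastic, and apply Lemma~\ref{lem:forest} to the noise $\xi'$. Fix the forest and partition it into chains by Lemma~\ref{lem:chains}.

Give the vertex $(t,i)$ the weight $\cE_t(i)$. Cut each chain, starting from its first vertex, into consecutive \emph{blocks}, closing a block as soon as its weight reaches $1$. Call such blocks complete; the last block of a chain may be incomplete. Every block has weight at most $2$. Let $R_b$ be the range of $\xi'$ along the block $b$, and let $R^*=\max_bR_b$.

By Lemma~\ref{lem:chains}, a line consists of some complete blocks and at most $n$ further segments, each contained in a block. We apply \eqref{eq:abel} to each of these pieces. Each further segment contributes at most $R^*$ to $|Z(v)|$. The $k$-th complete block from the end is followed by weight at least $k-1$, so its factors $d_j$ are at most $e^{-(k-1)}$. Hence
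\[
\max_v|Z(v)|\le\Big(n+\sum_{k\ge1}e^{-(k-1)}\Big)R^*\le(n+2)R^*.
\]

\emph{Step 3 (summing over blocks).}
Let $\kappa$ be as in Lemma~\ref{lem:block}, and take $s$ so large that $\kappa^2\beta_s\le1/4$. The vertices of a block have distinct times, so their noises are independent. Also $\cE_t(i)\le\eps_t\le1/m_t$. Thus Lemma~\ref{lem:block} applies to each block $b$, with
\[
Q_b=\sum_{(t,i)\in b}\cE_t(i)\,q_\delta(m_t).
\]
The blocks are disjoint, so $\sum_bQ_b\le\beta_s$. For every forest we obtain
\[
\E R^*\le52\delta+\sum_b\E(R_b-52\delta)_+\le52\delta\,(1+\kappa^2\beta_s)\le65\delta.
\]
Average over the forest and let $T\to\infty$. By Lemma~\ref{lem:forest} and Step 2,
\[
\E\sup_{t\ge s}\norm{W'_{t,s}}_\infty\le65(n+2)\delta.
\]
Together with Step 1, this gives $\limsup_s\Prob(W^*_s>x)\le65(n+2)\delta/x$ for every $x>0$. Since $\delta$ is arbitrary, $W_s^*\to0$ in probability. Lemma~\ref{lem:transfer} completes the proof.
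\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Suppose that $Y_t\to0$ with positive probability. We derive \eqref{eq:S}.

\emph{Step 1 (independent windows).}
For $k\ge2$, the set $I_k=\{t:2^{-k-1}<\eps_t\le2^{-k}\}$ is a finite interval, possibly empty. It contains $J_k=\lfloor|I_k|/(K2^{k+1})\rfloor$ disjoint windows of length $K2^{k+1}$. To each such window $[s,t)$ attach the variable $V=W_{t,s}(1)$. These variables are independent. By \eqref{eq:W}, we have $|V|\le\norm{Y_t}_\infty+\norm{Y_s}_\infty$ for all windows after the starting time. The second Borel--Cantelli lemma therefore gives
\begin{equation}\label{eq:windows}
\sum_{\text{windows}}\Prob(|V|>\delta)<\infty\qquad\text{for every }\delta>0.
\end{equation}

\emph{Step 2 (each window contains an equally weighted sample).}
Put $\ell=2^{k-2}$. For a window in $I_k$, the variable $V$ is a linear combination of $N=8nK\ell$ independent copies of $\gamma$, with coefficients in $[0,2^{-k}]$. By \eqref{eq:mass} and \eqref{eq:full}, the coefficients add up to at least $1/2$. Those below $1/(4N)$ add up to less than $1/4$. So at least $\ell$ coefficients are at least $1/(4N)$.

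Let $\widetilde V$ and $\widetilde S_\ell$ be the differences of two independent copies of $V$ and of $S_\ell$. Lower $\ell$ of the large coefficients to $1/(4N)$ and all the others to $0$. By \eqref{eq:contraction},
\[
\Prob\big(|\widetilde S_\ell|>8N\delta\big)\le2\,\Prob\big(|\widetilde V|>2\delta\big)\le4\,\Prob(|V|>\delta).
\]
The left side is at least $\Prob(|S_\ell|>16N\delta)\,\Prob(|S_\ell|\le8N\delta)$, and the second factor tends to $1$ as $k\to\infty$. Hence $p_{128nK\delta}(\ell)\le8\,\Prob(|V|>\delta)$ for large $k$. With \eqref{eq:windows}, this shows that $\sum_kJ_k\,p_\delta(2^{k-2})<\infty$ for every $\delta>0$.

\emph{Step 3 (conclusion).}
Along one sequence of partial sums, the variables $2^{-k}(S_{2^{k+1}}-S_{2^k})$ are independent, and they tend to $0$ by the strong law. So $\sum_kp_\delta(2^k)<\infty$ as well. By \eqref{eq:pq},
\[
\sum_k(J_k+1)\,q_\delta(2^{k-2})<\infty\qquad\text{for every }\delta>0.
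\]
For $t\in I_k$ we have $4\ell\le m_t<8\ell$. Splitting $S_{m_t}$ into at most eight segments of length at most $\ell$ gives $p_\delta(m_t)\le8q_{\delta/2}(\ell)$. Finally, $\sum_{t\in I_k}\eps_t\le2K(J_k+1)$. Summing over $k$ proves \eqref{eq:S}.
\end{proof}

\subsection{Consequences and examples}

Theorems~\ref{thm:persist} and~\ref{thm:main}(i) combine as follows.

\begin{corollary}\label{cor:complete}
Assume \eqref{eq:L}, \textup{(N1)}, \textup{(N2)} and \eqref{eq:S}. The agents learn almost surely on every admissible sequence of networks if and only if \eqref{eq:P} holds.
\end{corollary}

Condition \eqref{eq:S} is explicit in the usual cases.

\begin{proposition}\label{prop:explicit}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\eps_t=ct^{-1/p}$ for large $t$, where $c>0$ and $p\ge1$. Then \eqref{eq:S} holds if and only if $\E|\gamma|^p<\infty$.
\item Let $\gamma$ be nondegenerate with $\E e^{\theta|\gamma|}<\infty$ for some $\theta>0$, and let $\eps_t$ decrease to $0$. Then \eqref{eq:S} holds if and only if $\eps_t\log t\to0$.
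\end{enumerate}
\end{proposition}

\begin{proof}
(a) For centred $\gamma$ and $p\ge1$, the series $\sum_mm^{p-2}p_\delta(m)$ converges for all $\delta>0$ if and only if $\E|\gamma|^p<\infty$ \cite{Spitzer,BK}. If $p>1$, the number of times $t$ with $m_t=m$ has order $m^{p-1}$, and the claim follows. If $p=1$, this number is bounded, so \eqref{eq:S} always holds.

(b) By Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, we have $p_\delta(m)\le2e^{-c(\delta)m}$ with $c(\delta)>0$. So $\eps_t\log t\to0$ implies \eqref{eq:S}. Since $\gamma$ is centred and nondegenerate, its rate function is continuous at $0$. The lower bound in the same theorem then gives, for each $c>0$, a $\delta>0$ with $p_\delta(m)\ge e^{-cm}$ for large $m$. Thus \eqref{eq:S} implies $\sum_te^{-2c/\eps_t}<\infty$. The terms are nonincreasing, so $te^{-2c/\eps_t}\to0$, and $\eps_t\log t\le2c$ for large $t$.
\end{proof}

For instance, rates of order at most $1/t$ handle every centred noise satisfying (N1), on every zero-convergent finite system. In Example~\ref{ex:fading}, the criterion $a+bd\le1$ remains exact for any such noise with a finite moment of order $1/a$.

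\begin{example}[One informed agent]\label{ex:one}
Suppose that $A_t(i,i)\ge\alpha>0$ for all $t$ and $i$. Suppose also that in any $\tau$ consecutive steps, the arcs $(i,j)$ with $A_t(i,j)\ge\alpha$ together contain a walk from every agent to agent $1$. Only agent $1$ learns, with i.i.d.\ centred noise and rates $\eps_t\le\alpha/2$ that decrease to $0$. Then the system learns almost surely if and only if $\sum_t\eps_t=\infty$ and \eqref{eq:S} holds.

To see this, consider the set of agents $i$ with $\Phi(t+k\tau,t)(i,1)\ge(\alpha/2)^{k\tau}$. It contains agent $1$, and it grows strictly with $k$ until it contains everyone. By \eqref{eq:mass},
\[
\norm{\Phi(t+n\tau+1,t)}_\infty\le1-(\alpha/2)^{n\tau}\eps_t.
\]
Since $\eps_t$ is nonincreasing, the system learns at full speed. It is therefore zero-convergent if $\sum_t\eps_t=\infty$, and by \eqref{eq:mass} it is not zero-convergent otherwise. Now apply Theorem~\ref{thm:main}.
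\end{example}

The conclusion extends to nonlinear feedback, by a comparison argument in the style of Tsitsiklis \cite{Tsitsiklis}.

\begin{corollary}
Let a finite zero-convergent system satisfy \textup{(N1)}, \textup{(N2)} and \eqref{eq:S}. In \eqref{eq:model}, replace the signal $\sigma-X_t(i)$ by $\psi_{t,i}(\sigma-X_t(i))$, where $|\psi_{t,i}(x)-x|\le\beta|x|$ for all $x$ and a fixed $\beta<1$. Then $X_t\to\ms$ almost surely.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $W_t:=W_{t,0}\to0$ almost surely. The difference $U_t=Y_t-W_t$ satisfies $U_{t+1}=B_tU_t+\cE_tr_t$, with $\norm{r_t}_\infty\le\beta(\norm{U_t}_\infty+\norm{W_t}_\infty)$. Since $B_t\one+\cE_t\one=\one$, we have $\norm{U_{t+1}}_\infty\le\max\{\norm{U_t}_\infty,\norm{r_t}_\infty\}$. So $(U_t)$ is bounded. By \eqref{eq:mass},
\[
\norm{U_t}_\infty\le\norm{\Phi(t,s)}_\infty\norm{U_s}_\infty+\sup_{u\ge s}\norm{r_u}_\infty.
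\]
Letting $t\to\infty$ and then $s\to\infty$ gives $\limsup\norm{U_t}_\infty\le\beta\limsup\norm{U_t}_\infty$. Hence $U_t\to0$.
\end{proof}

On the other hand, the network itself must not react to the noise.

\begin{example}[Opinion-dependent weights]\label{ex:endogenous}
Take two agents with the common rate $\eps_t=1/(t+2)$, and $Y_0=0$. Let $\gamma_t=(\zeta_t,-\zeta_t)$, where the $\zeta_t$ are independent fair signs. The agent with the lower opinion gives weight $1/2$ to each agent, and the other agent listens only to itself. Ties are broken arbitrarily. Every realised system is zero-convergent, and \eqref{eq:S} holds. The mean $y_t$ and the difference $d_t$ of the two errors satisfy
\[
y_{t+1}=(1-\eps_t)y_t+\tfrac14|d_t|,\qquad d_{t+1}=(\tfrac12-\eps_t)d_t+2\eps_t\zeta_t.
\]
Thus $\E|d_t|\ge2\eps_t$ for $t\ge1$, which gives $\liminf\E y_t\ge1/2$. Since $\norm{Y_t}_\infty\le1$, the opinions do not converge to the truth, even in probability.
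\end{example}

\section{Large networks}\label{sec:large}

\subsection{General additive noise}

We now let $\xi_t$ in \eqref{eq:W} be a general square-integrable disturbance, and ask how the size of $W_s^*$ depends on $n$. The answer differs between independent noise and martingale noise.

\begin{theorem}[Maximal inequalities]\label{thm:doob}
Let $(B_t)$ be any deterministic sequence of row-substochastic matrices of size $n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the vectors $\xi_t$ are independent and centred, then $\E(W^*_s)^2\le2\sum_{t\ge s}\E\norm{\xi_t}_2^2$.
\item If $(\xi_t)$ is a martingale difference sequence, then $\E(W^*_s)^2\le4n\sum_{t\ge s}\E\norm{\xi_t}_2^2$.
\item The factor $4n$ in \textup{(b)} cannot be replaced by any number smaller than $(n-1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), apply Lemma~\ref{lem:forest} with $D_t=I$ and $P_t=B_t$. Then $Z(v)$ is the sum of the noise along the line of $v$. By Jensen's inequality and monotone convergence, it suffices to bound $\E\max_vZ(v)^2$ for a fixed forest.

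(a) We use the backward recursion that Newman and Wright \cite{NW} applied to a single path. Define
\[
H_v=\Big(\xi_v+\max_{c\text{ child of }v}H_c\Big)_+,
\]
where an empty maximum is $0$. Thus $H_v$ is the positive part of the largest sum along a path that starts at $v$ and moves forward in time. The variables $H_c$ depend only on later noise, so they are independent of $\xi_v$. Hence $\E H_v^2\le\E\xi_v^2+\sum_c\E H_c^2$. Summing over all vertices gives
\[
\E\max_vZ(v)_+^2\le\sum_{v\text{ root}}\E H_v^2\le\sum_v\E\xi_v^2.
\]
Add the same bound for $-\xi$.

(b) For a chain $\pi$, let $G_\pi$ be the largest modulus of a noise sum over an initial segment of $\pi$. Doob's inequality gives $\E G_\pi^2\le4\sum_{v\in\pi}\E\xi_v^2$. By Lemma~\ref{lem:chains} and the Cauchy--Schwarz inequality, $\max_vZ(v)^2\le n\sum_\pi G_\pi^2$. The chains are disjoint, so the claim follows.

(c) For $2\le k\le n$, let $C_k$ be the step in which agent $k-1$ copies agent $k$ and all other agents keep their values. Let $\Sigma_1$ be the empty schedule, and define recursively
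\[
\Sigma_k=(C_k,\ \Sigma_{k-1},\ C_k,\ \Sigma_{k-1}).
\]
Run $\Sigma_n$ from the zero vector, and use identity matrices afterwards. Call an occurrence of $\Sigma_k$ \emph{active} if agent $k$ has the value $n-k$ when it begins. At the first step of an active occurrence with $k\ge2$, add the noise $\zeta(\mathbf e_{k-1}-\mathbf e_k)$, where $\zeta$ is a fresh fair sign. At all other steps add no noise. This is a martingale difference sequence.

An occurrence of $\Sigma_{k-1}$ does not change the value of agent $k$. So in an active $\Sigma_k$, the two occurrences of $\Sigma_{k-1}$ begin with agent $k-1$ at $n-k+\zeta$ and at $n-k-\zeta$. Exactly one of them is active, and the other begins below the active value. If an occurrence begins below the active value, then so do all occurrences nested in it.

Hence there are exactly $n-1$ noisy steps, and agent $1$ attains the value $n-1$. This gives $\sum_t\norm{\xi_t}_2^2=2(n-1)$ and $(W_0^*)^2\ge(n-1)^2$.
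\end{proof}

With Lemma~\ref{lem:transfer}, part (b) gives a Robbins--Monro theorem that needs no connectivity assumption and no common bound on the rates.

\begin{corollary}\label{cor:RM}
Suppose that $(\gamma_t)$ is a martingale difference sequence with $\sup_{t,i}\E\gamma_t(i)^2<\infty$, and that $\sum_{t,i}\cE_t(i)^2<\infty$. Then a finite system learns almost surely if and only if it is zero-convergent.
\end{corollary}

\subsection{One informed agent in an infinite network}

Without noise, one informed agent can lead a finite network of any size to the truth \cite{PSV}. By Theorem~\ref{thm:main}, the noise threshold is also the same for every finite size. It changes in the limit.

Let the agents be $1,2,3,\dots$, and let the $A_t$ be infinite row-stochastic matrices acting on bounded vectors. Convergence is in the $\infty$-norm. The definitions, the identities \eqref{eq:mass} and \eqref{eq:W}, and Lemma~\ref{lem:transfer} carry over without change.

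\begin{theorem}\label{thm:infinite}
Let $\gamma$ be centred and nondegenerate, with $\E e^{\theta|\gamma|}<\infty$ for some $\theta>0$. Let $\eps_t\in(0,1]$ decrease to $0$. Consider infinite systems in which only agent $1$ learns, with $\cE_t(1)\le\eps_t$, and in which the $\gamma_t(1)$ are independent copies of $\gamma$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sum_{t\ge1}\eps_t/t<\infty$, then every zero-convergent system of this kind learns almost surely.
\item If $\sum_{t\ge1}\eps_t/t=\infty$, then there is a zero-convergent system of this kind with $\limsup_tX_t(1)>\sigma$ almost surely, for every bounded $X_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T_k=c^{2^k}$ for an integer $c\ge2$. The sum of $1/t$ over $T_k<t\le T_{k+1}$ has order $2^k$. Since $\eps_t$ is nonincreasing,
\begin{equation}\label{eq:condense}
\sum_t\eps_t/t<\infty\iff\sum_k2^k\eps_{T_k}<\infty.
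\end{equation}

(i) Take $c=2$ and fix $\delta>0$. Choose $\theta>0$ such that $\E e^{\theta'(\gamma-\delta)}\le1$ for $0\le\theta'\le\theta$. Let
\[
U^k_t=\sum_{T_k\le u<\min\{t,T_{k+1}\}}\cE_u(1)\,(\gamma_u(1)-\delta)\,\Phi(t,u+1)\mathbf e_1.
\]
Each coordinate of $U_t^k$ is a combination of the variables $\gamma_u(1)-\delta$ with coefficients in $[0,\eps_{T_k}]$. Hence $\E\exp(\theta U_t^k(i)/\eps_{T_k})\le1$.

The process $U^k$ receives input only at agent $1$, and only at times in $[T_k,T_{k+1})$. Every other update is a substochastic combination of earlier values. Therefore
\[
\sup_{t,i}U^k_t(i)\le\max_{T_k\le t<T_{k+1}}U^k_{t+1}(1)_+.
\]
By a union bound, the right side exceeds $a_k=2\theta^{-1}\eps_{T_k}\log T_{k+1}$ with probability at most $1/T_{k+1}$. Almost surely, this happens for only finitely many $k$. By \eqref{eq:condense}, $\sum_ka_k<\infty$.

By \eqref{eq:mass}, we have $W_{t,T_l}\le\delta\one+\sum_{k\ge l}U^k_t$. So $\limsup_l\sup_{t,i}W_{t,T_l}(i)\le\delta$ almost surely. Apply the same argument to $-\gamma$ and let $\delta\to0$. This gives $W^*_{T_l}\to0$ almost surely, and Lemma~\ref{lem:transfer} applies.

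(ii) Choose $a>0$ with $\pi=\Prob(\gamma\ge a)>0$, and an integer $b\ge2/\pi$. Take $c=b^8$. The system runs in stages $k=0,1,\dots$. At the start of stage $k$, a set of $b^{2^k-1}$ agents other than agent $1$ serve as \emph{stores}.

For each store we perform $b^{2^k}$ \emph{trials}, one after another. In a trial, agent $1$ first copies the store. It then makes $2^k$ learning steps with $A_t=I$ and rate $\eps_{T_k}$. Finally, an agent that has not been used before copies agent $1$. Agents not mentioned keep their values, and the rate is zero in copying steps. The new agents are the stores of stage $k+1$. The stage ends with one step in which every other agent copies one of the new stores. This schedule is deterministic.

Stage $k$ has $b^{2^{k+1}-1}(2^k+2)+1\le b^{2^{k+2}}$ steps, so it ends by time $T_k=b^{2^{k+3}}$. Thus the rates respect the bound $\eps_t$. Without noise, stage $k$ multiplies the $\infty$-norm of the error by at most
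\[
\rho_k=(1-\eps_{T_k})^{2^k}.
\]
By \eqref{eq:condense}, $\prod_{k\ge l}\rho_k=0$ for every $l$. So the system is zero-convergent.

Call a trial \emph{lucky} if all its noises are at least $a$. A lucky trial that starts from the error $y$ ends with error at least $a+\rho_k(y-a)$. Let $M_k$ be the largest signed error among the stores of stage $k$, and fix a store that attains it. Given the past, the probability that none of its trials is lucky equals
\[
(1-\pi^{2^k})^{b^{2^k}}\le\exp(-2^{2^k}).
\]
By the Borel--Cantelli lemma, $M_{k+1}-a\ge\rho_k(M_k-a)$ for all large $k$, almost surely. Hence $\liminf_kM_k\ge a$. Agent $1$ holds the error $M_{k+1}$ at some time during stage $k$, so $\limsup_tY_t(1)\ge a$.
\end{proof}

\begin{remark}
Take Gaussian noise and $\eps_t=1/(\log t\,\log\log t)$ for large $t$. With this rate bound, noise is harmless on every finite zero-convergent system. Yet on a suitable infinite one, even the informed agent fails to learn. The uninformed agents act as a memory: they preserve lucky runs of noise and later return them to the informed agent. Lemma~\ref{lem:chains} explains why finitely many agents cannot do this indefinitely.
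\end{remark}

\section{Conclusion}

On finite networks that do not react to the noise, and with rates bounded by the self-weights, almost sure learning separates into two questions. Whether the noise is averaged out is governed by the series \eqref{eq:S}, which does not involve the network. Whether given guaranteed weights ensure learning is decided by the series \eqref{eq:P}, which does not involve the noise. The separation rests on a combinatorial fact: among $n$ agents, a line of copying meets at most $n$ chains, however long the process runs.

Several problems remain. Theorem~\ref{thm:infinite} finds the threshold for infinite networks only for noise with an exponential moment. The best constant in Theorem~\ref{thm:doob}(b) lies between $(n-1)/2$ and $4n$. Finally, in view of Example~\ref{ex:endogenous}, it would be useful to know which opinion-dependent rules, such as bounded confidence, preserve learning under noisy feedback.

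\end{document}
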